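# One Identity for Both Error Bounds of the CUR Approximation

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Drineas and Kannan [7] approximate an $m \times n$ matrix $A$ by a product $CUR$, formed from $c$ sampled columns and $r$ sampled rows. Their main result (Theorem 3.1 of [7]) compares the expected squared error with that of the best rank $k$ approximation, in the Frobenius norm and in the 2-norm. We give a short proof of this theorem, for the same algorithm and under the same hypotheses. The proof

(i) treats both norms in one argument, in which the three terms of the error bound come from the three terms of one Pythagorean identity;

(ii) never compares the singular values of two matrices, so it needs neither the Hoffman–Wielandt inequality nor Weyl's inequality;

(iii) assumes only the existence of the Singular Value Decomposition (SVD), the Cauchy–Schwarz inequality and the additivity of variance;

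(iv) lowers the constant $2$ in both bounds to $\sqrt 2$, and covers a family of norms between the two with no extra work.

## 2 Introduction

The algorithm of [7] builds on the length-squared sampling of Frieze, Kannan and Vempala [11]. The sampled columns determine a subspace of dimension at most $k$, and the sampled rows are used to estimate the projection of $A$ onto it. The main task of the analysis is to show that the subspace is a good one.

In [7] this is done twice. The Frobenius bound, which goes back to [4], uses the Hoffman–Wielandt inequality. The 2-norm bound has its own proof, which uses Weyl's inequality. The journal versions [8, 9] and the notes [13] keep this division, and recent work [1] still quotes the Frobenius bound from [8].

The shortest proof that we can assemble from the literature has three parts besides the sampling estimate. For the Frobenius norm, it uses the "basic inequality" of statistical Principal Component Analysis: the chosen subspace fits the sample at least as well as the optimal subspace of $A$ does (see [2] and Proposition 2.2 of Reiss and Wahl [14]). For the 2-norm, it uses the argument through Weyl's inequality, in the compact form of Rudelson and Vershynin [15, Lemma 3.8]. Finally, it adds the error due to the rows by a matrix Pythagorean inequality for each norm (see [3]).

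We show that the basic inequality is enough for the whole theorem, provided that we compare against a different subspace. To bound the 2-norm, adjoin to the chosen subspace the one direction in which the error is largest. Typically this gives a space of dimension $k+1$, and we take the competitor *inside this space*. Two $k$-dimensional subspaces of such a space differ in only one direction, so the comparison costs nothing that grows with $k$. Adjoining all directions gives the Frobenius bound.

The basic inequality and the sampling estimate (Lemma 3.1, from [6, 7, 11]) are known ideas, and we reprove both. The competitor is found by a dimension count of the kind used in the Courant–Fischer theorem. What we have not seen elsewhere is the use of this local competitor, and the resulting proof of Lemma 3.2.

## 3 The CUR approximation

Let $A \ne 0$ be a real $m \times n$ matrix, with rows $A_{(i)}$ and columns $A^{(j)}$. Let $A_k$ be its SVD truncated to the $k$ largest singular values. We write $|\cdot|_2$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M, N\rangle = \mathbf{Tr}(M^TN)$.

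A *projector* is an orthogonal projector of $\mathbf{R}^m$. Any projector $Z$ satisfies
$$\|ZM\|_F^2 = \langle Z, MM^T\rangle, \qquad \|Z\|_F^2 = \operatorname{rank} Z .$$
We write $Z \subseteq V$ when the range of $Z$ lies in that of the projector $V$. In this case $V - Z$ is also a projector. For $1 \le d \le m$, define
$$\|M\|_{(d)} = \max\{\|ZM\|_F : Z \text{ is a projector of rank at most } d\}.$$
Thus $\|M\|_{(1)} = |M|_2$ and $\|M\|_{(m)} = \|M\|_F$.

For exact length-squared sampling, the result reads as follows.

**Corollary 3.1.** *If $s$ rows and $s$ columns are sampled with probabilities proportional to their squared lengths, and $k \le \sqrt s$, then*
$$\begin{aligned}
\mathbf{E}\left(|A - CUR|_2^2\right) &\le |A - A_k|_2^2 + \frac{1+\sqrt2}{\sqrt s}\,\|A\|_F^2,\\
\mathbf{E}\left(\|A - CUR\|_F^2\right) &\le \|A - A_k\|_F^2 + \left(\frac{\sqrt2}{s^{1/4}} + \frac1{\sqrt s}\right)\|A\|_F^2 .
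\end{aligned}$$

The theorem allows any probability distributions $\{p_i\}_{i=1}^m$ and $\{q_j\}_{j=1}^n$ such that, for some $0 < \alpha, \beta \le 1$,
$$p_i \ge \alpha\,|A_{(i)}|^2/\|A\|_F^2, \qquad q_j \ge \beta\,|A^{(j)}|^2/\|A\|_F^2 . \tag{3.1}$$

**The CUR algorithm of [7]**

*Input:* $A$, positive integers $r, c, k$, and the distributions $\{p_i\}$, $\{q_j\}$.

*Output:* $C$, $U$, $R$.

1. Draw $j_1, \dots, j_c$ independently from $\{q_j\}$. Let $C$ have columns $A^{(j_t)}$. Put $D_1 = \operatorname{diag}(1/\sqrt{cq_{j_t}})$ and $C' = CD_1$.

2. Find the nonzero singular values $\sigma_1 \ge \sigma_2 \ge \dots$ of $C'$, with right singular vectors $y^{(1)}, y^{(2)}, \dots$. Put $\ell = \min(k, \operatorname{rank} C')$.

3. Draw $i_1, \dots, i_r$ from $\{p_i\}$, independently of each other and of the columns. Let $R$ have rows $A_{(i_t)}$, and let $W$ consist of the corresponding rows of the $m \times m$ identity matrix. Put $D_2 = \operatorname{diag}(1/\sqrt{rp_{i_t}})$.

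4. Set
$$U = D_1\left(\sum_{t=1}^{\ell} \frac{1}{\sigma_t^{2}}\, y^{(t)}{y^{(t)}}^T\right){C'}^TW^TD_2^2 .$$

In [7], $k$ is required to satisfy $\sigma_k(C') > 0$, and then $\ell = k$. Stopping the sum at $\ell$ defines $U$ for samples of smaller rank as well.

**Theorem 3.1.** *If (3.1) holds, then for every $1 \le d \le m$,*
$$\mathbf{E}\left(\|A - CUR\|_{(d)}^2\right) \le \|A - A_k\|_{(d)}^2 + \left(\sqrt{\frac{2\min(k,d)}{\beta c}} + \frac{k}{\alpha r}\right)\|A\|_F^2 .$$

**Remarks:** The cases $d = m$ and $d = 1$ give
$$\begin{aligned}
\mathbf{E}\left(\|A - CUR\|_F^2\right) &\le \|A - A_k\|_F^2 + \epsilon_1\|A\|_F^2, & \epsilon_1 &= \sqrt2\,\sqrt{\frac{k}{\beta c}} + \frac{k}{\alpha r},\\
\mathbf{E}\left(|A - CUR|_2^2\right) &\le |A - A_k|_2^2 + \epsilon_2\|A\|_F^2, & \epsilon_2 &= \frac{\sqrt2}{\sqrt{\beta c}} + \frac{k}{\alpha r}.
\end{aligned}$$
The second bound is at most $\left(\frac1{k+1} + \epsilon_2\right)\|A\|_F^2$, because $|A - A_k|_2^2 = \sigma_{k+1}^2(A) \le \|A\|_F^2/(k+1)$. These are all the assertions of Theorem 3.1 of [7], with $\sqrt2$ in place of $2$. Corollary 3.1 follows on setting $\alpha = \beta = 1$ and $r = c = s$.

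**Proof:** We first identify what the algorithm computes. The vectors $h^{(t)} = C'y^{(t)}/\sigma_t$ are orthonormal left singular vectors of $C'$. Let $P = \sum_{t \le \ell} h^{(t)}{h^{(t)}}^T$. Step 4 says that $CU = PW^TD_2^2$. Hence
$$C'{C'}^T = \frac1c\sum_{t=1}^c \frac{A^{(j_t)}{A^{(j_t)}}^T}{q_{j_t}}, \qquad CUR = \frac1r\sum_{t=1}^r \frac{P^{(i_t)}A_{(i_t)}}{p_{i_t}} . \tag{3.2}$$
These are sampled estimates of the products $AA^T$ and $PA$. Their accuracy is given by a standard variance calculation, included in the Appendix.

**Lemma 3.1.** *Let $LM$ be a matrix product with $M \neq 0$, and let $\{\pi_i\}$ be a probability distribution with $\pi_i \ge \gamma|M_{(i)}|^2/\|M\|_F^2$, where $\gamma > 0$. Let $S$ be the average of $L^{(i)}M_{(i)}/\pi_i$ over $s$ independent draws of $i$ from $\{\pi_i\}$. Then*
$$\mathbf{E}\left(\|LM - S\|_F^2\right) \le \frac{1}{\gamma s}\|L\|_F^2\|M\|_F^2 .$$

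We also need the fact that $P$ fits the sample best (Ky Fan's principle [10]):
$$\|KC'\|_F \le \|PC'\|_F \quad\text{for every projector } K \text{ of rank at most } k. \tag{3.3}$$
Indeed, $\|KC'\|_F^2 = \sum_t \sigma_t^2|Kh^{(t)}|^2$. The weights $|Kh^{(t)}|^2$ lie in $[0,1]$ and add up to at most $\|K\|_F^2 \le k$, so the sum is at most $\sum_{t\le \ell}\sigma_t^2 = \|PC'\|_F^2$.

The next lemma is the main step. It involves no randomness.

**Lemma 3.2.** *Let $C'$ be any matrix with $m$ rows, let $P$ be a projector of rank at most $k$ satisfying (3.3), and put $\Delta = AA^T - C'{C'}^T$. Then every $m \times n$ matrix $X$ with $PX = X$ satisfies*
$$\|A - X\|_{(d)}^2 \le \|A - A_k\|_{(d)}^2 + \sqrt{2\min(k,d)}\,\|\Delta\|_F + \|PA - X\|_F^2 .$$

**Proof:** Let $Z$ attain the maximum defining $\|A - X\|_{(d)}$, and let $V$ project onto the sum of the ranges of $P$ and $Z$. Since $VA_k$ has rank at most $k$, its columns lie in the range of some projector $K \subseteq V$ of rank $\min(k, \operatorname{rank} V)$. Then $\operatorname{rank} K \ge \operatorname{rank} P$, and
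$$(V - K)A_k = 0, \qquad \operatorname{rank}(V - K) \le \operatorname{rank}(V - P) \le d .$$
The two summands in $V(A - X) = (V-P)A + (PA - X)$ have orthogonal column spaces. Therefore
$$\begin{aligned}
\|A - X\|_{(d)}^2 \le \|V(A - X)\|_F^2 &= \langle V - P, AA^T\rangle + \|PA - X\|_F^2\\
&= \|(V - K)(A - A_k)\|_F^2 + \langle K - P, AA^T\rangle + \|PA - X\|_F^2 .
\end{aligned} \tag{3.4}$$
The first term is at most $\|A - A_k\|_{(d)}^2$, by the definition of this norm. For the second, (3.3) says that $\langle K - P, C'{C'}^T\rangle \le 0$, so
$$\langle K - P, AA^T\rangle \le \langle K - P, \Delta\rangle \le \|K - P\|_F\,\|\Delta\|_F . \tag{3.5}$$
Finally,
$$\|K - P\|_F^2 = \operatorname{rank} K + \operatorname{rank} P - 2\|KP\|_F^2 \le 2k .$$
But $K - P$ is also the difference of the projectors $V - P$ and $V - K$, so the same calculation gives $\|K - P\|_F^2 \le 2d$. $\diamond$

To finish, apply Lemma 3.1 to the two averages in (3.2). For the first, take $L = A$ and $M = A^T$. For the second, condition on the sampled columns, which fixes $P$, and take $L = P$ and $M = A$. Since $\|P\|_F^2 \le k$, we obtain
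$$\mathbf{E}\left(\|\Delta\|_F\right) \le \sqrt{\mathbf{E}\left(\|\Delta\|_F^2\right)} \le \frac{\|A\|_F^2}{\sqrt{\beta c}}, \qquad \mathbf{E}\left(\|PA - CUR\|_F^2\right) \le \frac{k}{\alpha r}\|A\|_F^2 .$$
The theorem follows by taking expectations in Lemma 3.2 with $X = CUR$. $\diamond$

### 3.1 Lower bound

The factor $\sqrt{2\min(k,d)}$ in Lemma 3.2 cannot be reduced, for any $k$ and $d$. Put $j = \min(k,d)$, take $m = n = k + d$, and choose diagonal matrices $A$ and $C'$ with
$$AA^T = \operatorname{diag}(2I_k, 0), \qquad C'{C'}^T = \operatorname{diag}(2I_{k-j}, I_{2j}, 0).$$
Let $P$ project onto the coordinates $1, \dots, k-j$ and $k+1, \dots, k+j$, and let $X = PA$. Then (3.3) holds, $A = A_k$, and $\|\Delta\|_F = \sqrt{2j}$. The matrix $A - X$ is diagonal, with exactly $j$ nonzero entries, each of magnitude $\sqrt2$. Both sides of the lemma therefore equal $2j$.

**Remark:** This example concerns only the deterministic lemma. In expectation, the Frobenius bound can be improved by a centering step from [14, Proposition 2.5]. The identity in (3.4) also holds with $V = I$ and with $K$ the projector onto the column space of $A_k$. This $K$ is not random, so $\mathbf{E}\langle K, \Delta\rangle = 0$, while $-\langle P, \Delta\rangle \le \sqrt k\,\|\Delta\|_F$. Hence one may take $\epsilon_1 = \sqrt{k/(\beta c)} + k/(\alpha r)$.

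### 3.2 Alternative approaches

One could try to avoid a separate 2-norm argument by using a theorem of Gu [12, Theorem 3.4]. It states that if $X$ has rank at most $k$ and $\|A - X\|_F^2 \le \|A - A_k\|_F^2 + \eta$, then $|A - X|_2^2 \le |A - A_k|_2^2 + \eta$. Its proof uses Weyl's inequalities, and it carries the factor $\sqrt k$ into the 2-norm bound. For squared error $\epsilon\|A\|_F^2$, with $k$ of order $1/\epsilon$, this route asks for order $1/\epsilon^3$ columns, where the theorem of [7] needs order $1/\epsilon^2$.

Drineas and Ipsen [5] treat Schatten norms together. Their Frobenius bound involves either the trace norm of $\Delta$ or a factor that grows with $m$, so it does not give the theorem either.

The earlier 2-norm argument can be stated in terms of $|\Delta|_2$, as in [8, 15]:
$$|A - PA|_2^2 \le |A - A_k|_2^2 + 2|\Delta|_2 .$$
This form is useful together with matrix concentration inequalities, and our proof retains it. When $d = 1$, the matrix $K - P$ is a difference of two projectors of rank at most one. Thus $\langle K - P, \Delta\rangle \le 2|\Delta|_2$ in (3.5), and the bound follows with $X = PA$.

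## 4 Conclusions and Future Directions

Both error bounds of [7] follow from identity (3.4) and one variance calculation. Lemma 3.2 does not use the fact that $P$ is built from singular vectors, only that it wins the comparison (3.3). In particular, if $\|PC'\|_F^2$ falls short of its maximum by $\eta$, as it may after an inexact SVD, the same proof gives the lemma with an extra term $\eta$, for every $d$.

We have not determined the best constants for the bounds in expectation. The centering step of Section 3.1 does not apply to the 2-norm, because there the competitor $K$ depends on the sample. It would be interesting to know whether the $\sqrt2$ in $\epsilon_2$ can nevertheless be replaced by $1$.

## References

[1] R. Bhattacharjee, E. N. Epperly, C. Musco, and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.

[2] G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66, 2007.

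[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43, 2014.

[4] P. Drineas, A. Frieze, R. Kannan, S. Vempala, and V. Vinay. Clustering in large graphs and matrices. *Proceedings of the 10th ACM-SIAM Symposium on Discrete Algorithms*, 1999.

[5] P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

[6] P. Drineas and R. Kannan. Fast Monte-Carlo algorithms for approximate matrix multiplication. *Proceedings of the 42nd Annual Symposium on Foundations of Computer Science*, 2001.

[7] P. Drineas and R. Kannan. Pass efficient algorithms for approximating large matrices. *Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[8] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36:158–183, 2006.

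[9] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices III: Computing a compressed approximate matrix decomposition. *SIAM Journal on Computing*, 36:184–206, 2006.

[10] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35, 1949.

[11] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Proceedings of the 39th Annual Symposium on Foundations of Computer Science*, 1998.

[12] M. Gu. Subspace iteration randomization and singular value problems. *SIAM Journal on Scientific Computing*, 37, 2015. arXiv:1408.2208.

[13] M. W. Mahoney. Lecture notes on randomized linear algebra. arXiv:1608.04481, 2016.

[14] M. Reiss and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48, 2020. arXiv:1609.03779.

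[15] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 54, 2007. arXiv:math/0503442.

## Appendix

**Proof of Lemma 3.1:** Let $Y = L^{(i)}M_{(i)}/\pi_i$, with $i$ drawn from $\{\pi_i\}$. Since $\pi_i = 0$ forces $M_{(i)} = 0$, we have $\mathbf{E}(Y) = \sum_i L^{(i)}M_{(i)} = LM$. Averaging $s$ independent copies divides the variance of each entry by $s$, so
$$\mathbf{E}\left(\|LM - S\|_F^2\right) \le \frac1s\,\mathbf{E}\left(\|Y\|_F^2\right) = \frac1s\sum_{i:\,\pi_i > 0}\frac{|L^{(i)}|^2\,|M_{(i)}|^2}{\pi_i} \le \frac{1}{\gamma s}\|L\|_F^2\|M\|_F^2 . \qquad \diamond$$
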